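# Simpler Proofs for Pilot Power Optimization in WCDMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** – Värbrand and Yuan established two results on minimizing the total pilot power needed for full coverage of a fully loaded WCDMA network. The problem is NP-hard, and the linear programming relaxation of their enhanced formulation is at least as strong as that of their cell-bin formulation, and on some instances stronger. We give simpler proofs of both results. The main tool is a network whose gain matrix is the incidence matrix of a graph. For a simple graph, the optimal power is twice the vertex cover number. For one edge with a loop at each end, the two relaxations have values 2 and 3. The general comparison of the relaxations follows by checking a linear inequality at the vertices of a simplex.

## I. Introduction

Every cell of a Wideband Code Division Multiple Access (WCDMA) network broadcasts a pilot signal. A stronger pilot reaches more of the service area but leaves less power for traffic. This leads to the problem of covering the whole area with the least total pilot power.

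Värbrand and Yuan [1] study this problem under full load and prove two propositions. The first states that the problem is NP-hard. The second compares the linear programming (LP) relaxations of two integer formulations. Later work on the subject includes [2] and [3]. We have not had access to the full text of those two papers, and our comparison of proofs is with [1].

Related ideas appear in several places. In the power vertex cover problem of [4], an edge is covered when one of its endpoints has power at least the weight of the edge. As noted in [5], that problem contains vertex cover and is therefore NP-hard. This observation underlies our reduction. It does not apply directly to pilot power, where the required powers are determined by interference and are not part of the input. On the polyhedral side, the strength of incremental formulations is well understood. Padberg [6] analyzes them for piecewise linear functions, and Baumann and Buchheim [7] give polyhedral descriptions for range assignment problems, in which the power of a node is a weighted maximum. The convexity argument that we use is standard in that literature.

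In this paper, we prove both propositions of [1] in full. Our contribution is a choice of network parameters under which the power needed to cover an edge equals its number of endpoints. This one construction gives both the NP-hardness and an instance separating the two relaxations. The only external result used is the NP-hardness of vertex cover [8].

Section II recalls the system model. Section III states the problem and gives the construction, and Section IV treats the two formulations. Section V compares our proofs with the original ones, and Section VI concludes. The two proofs are in the appendices.

## II. System Model

We use the model of [1]. There are $m$ cells, and the service area is divided into $n$ bins. Cell $i$ transmits at total power $P_i^{Tot}$, of which $x_i$ goes to the pilot. Let $g_{ij}\ge 0$ be the gain from cell $i$ to bin $j$, let $\nu_j>0$ be the noise in bin $j$, and let $\alpha\in(0,1)$ be the orthogonality factor. Cell $i$ *covers* bin $j$ if the carrier-to-interference ratio

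$$\gamma_{ij}=\frac{g_{ij}x_i}{\alpha(P_i^{Tot}-x_i)g_{ij}+\sum_{k\ne i}P_k^{Tot}g_{kj}+\nu_j} \tag{1}$$

is at least a given number $\gamma_0>0$.

The ratio $\gamma_{ij}$ depends on no pilot power other than $x_i$. Clearing the denominator shows that $\gamma_{ij}\ge\gamma_0$ is equivalent to $x_i\ge P_{ij}$, for a *threshold* $P_{ij}>0$. The threshold is infinite when $g_{ij}=0$.

## III. The Optimization Problem

### A. Problem definition

An instance of the problem MPP consists of the parameters above and a limit $P_i^0\le P_i^{Tot}$ for each cell. The task is to minimize $\sum_i x_i$, subject to $0\le x_i\le P_i^0$ and to every bin being covered by some cell. We call a pair $(i,j)$ *admissible* if $P_{ij}\le P_i^0$.

**Proposition 1** MPP is NP-hard.

**Proof** See Appendix I.

### B. The network of a graph

Let $G$ be a graph, possibly with loops. We regard an edge $e$ as its set of endpoints, so $|e|=1$ for a loop and $|e|=2$ otherwise. The network $N(G)$ has a cell for each vertex and a bin for each edge. The gain $g_{ie}$ is 1 if $i\in e$ and 0 otherwise, and

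$$P_i^{Tot}=P_i^0=2,\qquad \nu_e=1,\qquad \alpha=\tfrac12,\qquad \gamma_0=\tfrac23 .$$

For $i\notin e$ we have $\gamma_{ie}=0$. For $i\in e$, formula (1) reads

$$\gamma_{ie}=\frac{x_i}{\frac12(2-x_i)+2(|e|-1)+1}=\frac{x_i}{2|e|-x_i/2},$$

which is at least $\frac23$ exactly when $x_i\ge|e|$. Therefore

$$\text{cell } i \text{ covers bin } e \iff i\in e \ \text{ and } \ x_i\ge |e|. \tag{2}$$

*Remark.* Zero gains are only a convenience. Replace each of them by $1/(2m)$, and set $\nu_e=|e|/m$. The $m-|e|$ cells outside $e$ and the noise then contribute a total of 1 to the interference in bin $e$, so $\gamma_{ie}$ is unchanged for $i\in e$. For $i\notin e$, the numerator of (1) is at most 1 and the denominator is at least 2, so $\gamma_{ie}<\frac23$. Thus (2) still holds, and both propositions remain true if all gains are required to be positive.

## IV. Mathematical Formulations

Both formulations are from [1]. They have a binary variable $y_{ij}$ for each admissible pair, indicating that cell $i$ is chosen to cover bin $j$. For all other pairs, $y_{ij}$ is fixed at zero. The LP relaxations replace $y_{ij}\in\{0,1\}$ by $0\le y_{ij}\le1$.

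### A. The cell-bin formulation

The formulation MPP-CB minimizes $\sum_i x_i$ over $x\ge0$ and $y$, subject to

$$\sum_{i} y_{ij}\ge 1\quad\text{for every bin } j, \tag{3}$$

$$P_{ij}\,y_{ij}\le x_i\quad\text{for every admissible pair } (i,j). \tag{4}$$

### B. The enhanced formulation

For cell $i$, list its admissible bins as $b_1,\dots,b_{B_i}$ in nondecreasing order of threshold. The list depends on $i$, and ties are broken arbitrarily. With the convention $P_{ib_0}=0$, define

$$x_i(y)=\sum_{l=1}^{B_i}\bigl(P_{ib_l}-P_{ib_{l-1}}\bigr)\,y_{ib_l}. \tag{5}$$

The formulation MPP-CBE minimizes $\sum_i x_i(y)$, subject to (3) and

$$1\ge y_{ib_1}\ge y_{ib_2}\ge\dots\ge y_{ib_{B_i}}\ge 0\quad\text{for every cell } i. \tag{6}$$

Let $L_{CB}$ and $L_{CBE}$ be the optimal values of the two LP relaxations, taken to be $+\infty$ in case of infeasibility.

**Proposition 2** Every instance of MPP satisfies $L_{CBE}\ge L_{CB}$, and there are instances for which the inequality is strict.

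**Proof** See Appendix II.

## V. A Comparison with the Original Proofs

*Hardness.* The reduction in [1] starts from weighted set covering. It adds a private bin for every cell, with an auxiliary threshold $\epsilon$, and it asserts without a construction that network parameters producing the prescribed thresholds can be found. Each unselected cell still pays $\epsilon$, so an offset between the two objective values must also be controlled. Our reduction has no weights, extra bins or offset, and all its parameters are explicit constants.

*The inequality $L_{CBE}\ge L_{CB}$.* The original argument is already short, and the saving here is the smallest. It selects a bin maximizing $P_{ij}y_{ij}$, finds its position in the sorted list, and truncates and bounds the sum (5). We need no estimate at fractional points, because it suffices to look at 0–1 points, where the claim is immediate.

*Strictness.* The example in [1] has four bins and is specified by six thresholds, with no underlying gains. Its optimal values are stated without proof. (The integer optimum is given as 1.5, although the powers $(0.6,0.8)$ cover all four bins at cost 1.4. This does not affect the proposition.) Our example has three bins and comes from the construction already used for hardness. Its lower bound is obtained by adding the three coverage constraints.

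## VI. Conclusions and Future Research

We have derived both propositions of [1] from the coverage rule (2) and the convexity of a simplex. The networks $N(G)$ use gains that need not come from a distance-based propagation law, and the same is true of the instances in [1]. A natural next step is to look for an equally short hardness proof when the gains are determined by positions in the plane.

## Appendix I
## Proof of Proposition 1

*Proof:* It is NP-hard to compute the minimum size $\tau(G)$ of a set of vertices meeting every edge of a simple graph $G$ [8]. The network $N(G)$ can be written down in polynomial time. By (2), a vector $x\in[0,2]^m$ covers all its bins if and only if $\{i: x_i=2\}$ meets every edge. The minimum total power is therefore $2\tau(G)$. ■

## Appendix II
## Proof of Proposition 2

*Proof:* For the inequality, it suffices to show that (6) implies (4) with $x_i=x_i(y)$. Every feasible solution to the relaxation of MPP-CBE then gives a feasible solution to the relaxation of MPP-CB at the same cost.

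For a fixed cell $i$, the constraints (6) define the simplex with vertices $(1,\dots,1,0,\dots,0)$, having $k$ ones for $k=0,\dots,B_i$. At such a vertex, $x_i(y)=P_{ib_k}$ is the largest threshold of a chosen bin, or zero if none is chosen, so (4) holds. Since (4) is linear in $y$, it holds on the whole simplex.

For strictness, take $N(G)$ for the graph with vertices $1,2$ and edges $a=\{1\}$, $b=\{2\}$, $c=\{1,2\}$. By (2), the admissible pairs have thresholds $P_{1a}=P_{2b}=1$ and $P_{1c}=P_{2c}=2$. The point

$$x_1=x_2=1,\qquad y_{1a}=y_{2b}=1,\qquad y_{1c}=y_{2c}=\tfrac12$$

satisfies (3) and (4), so $L_{CB}\le2$. In MPP-CBE, every increment in (5) equals 1. Its objective is thus the sum of the left-hand sides of the three constraints (3):

$$y_{1a}+y_{2b}+(y_{1c}+y_{2c})\ge3 .$$

Hence $L_{CBE}\ge3>2\ge L_{CB}$. ■

Both bounds in this example are exact. In the relaxation of MPP-CB, the two loops force $x_1,x_2\ge1$, so $L_{CB}=2$. In MPP-CBE, the integer solution $y_{1a}=y_{2b}=y_{1c}=1$, $y_{2c}=0$ has cost 3, so $L_{CBE}=3$ is also the integer optimum.
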